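# Minimax Efficient and Finite-Sample Valid Inference for Individual Treatment Effects with Unknown Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal inference covers counterfactual outcomes in finite samples when the density ratio between treatment groups is known. In observational studies the ratio is estimated, and the guarantee is lost. We determine how much length must be paid to recover it. Suppose that the ratio lies in a known $s$-Hölder ball on $[0,1]^d$, and require coverage of at least $1-\alpha$ for every sample size, covariate distribution and outcome distribution. Over regular laws with $\beta$-Hölder conditional densities, the minimax excess length relative to the shortest oracle set is $n^{-\kappa+o(1)}$, where

$$\kappa=\min\Big\{\frac{2s}{(d-s)_+},\ \frac{d+4s}{3d},\ \frac{2\beta}{2\beta+d+1}\Big\}.$$

The last exponent is the cost of learning the conditional density. The first two are the cost of exact validity with unknown weights, which never determines the exponent once $s\ge d/2$. The rate is attained by calibrating highest predictive density scores recursively, using a doubly robust estimator whose bias is made nonnegative by pairs of nearby residuals. The lower bounds hold for all randomized procedures.

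## 1 Introduction

Choosing among several treatments for one individual requires more than an average effect. It requires a prediction set for the individual treatment effect (ITE) that covers at its stated level and is as short as the data allow.

Lei and Candès [2] obtained such sets from the weighted conformal procedure of Tibshirani et al. [3]. For multivalued treatments, Ge, Li and Zhao [1] combined direct density ratio estimation with the highest predictive density (HPD) score of Izbicki et al. [4], and proved convergence to the oracle HPD set. Their theorem has no rate, and their finite-sample coverage bound falls below $1-\alpha$ by a term involving the unknown error of the weights.

Two obstacles separate this literature from a procedure that is both valid and optimally short.

- **Exact coverage with estimated weights.** Without restrictions on the shift, nontrivial finite-sample coverage is impossible [5]. Doubly robust calibration gives asymptotic guarantees [5, 6], and limit laws with estimated weights are derived in [7]. Exact coverage is available for finite-dimensional linear classes of shifts, while infinite-dimensional classes leave a coverage gap [8]. Finite-sample bounds are also known for groupwise shifts [9] and, through the $L_1$ error, for clipped weights [10].

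- **The lack of an efficiency benchmark.** Recent optimality results under covariate shift assume a known ratio [11, 12], and Ohn [13] gives a minimax theory for the coverage and shape of conformal HPD sets. These results do not identify the length that a valid procedure must lose because the ratio is unknown.

We resolve both problems for Hölder density ratios. There are three contributions.

- **A procedure with exact validity.** Coverage is at least $1-\alpha$ for every $n$. Nothing is assumed about the covariate or outcome distributions beyond their compact ranges and the smoothness of the ratio.

- **The minimax exponent.** Our upper and lower bounds match in exponent for all $d\ge1$, $s>0$ and $\beta\ge1$. The cost of validity changes regime at $s=d/4$ and $s=d/2$.

- **A criterion for when unknown weights are free.** They leave the optimal exponent unchanged exactly when the last term in $\kappa$ attains the minimum. Otherwise there is a polynomial loss, which a perfect outcome model cannot remove.

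Section 2 formulates the problem. Section 3 gives the procedure and the theorems. Section 4 evaluates the exponents in an example, and Section 5 concludes. The Appendix contains all proofs.

## 2 Background

### 2.1 Potential Outcomes Framework and Problem Formulation

Units are i.i.d., with covariates $X\in[0,1]^d$, a treatment $T\in\{1,\dots,K\}$, and potential outcomes in $\mathcal Y=[0,1]$. Fix two treatments $a\ne t$.

**Assumption 1** (Identification): The observed outcome is $Y(T)$, and $Y(a)\perp\!\!\!\perp T\mid X$.

Let $P=P_{X\mid T=a}$ and $Q=P_{X\mid T=t}$, and let $F(\cdot\mid x)$ be the law of $Y(a)$ given $X=x$. We condition on the treatment labels and keep $n$ units from each group. The data then consist of $n$ *source* pairs from $P\otimes F$ and $n$ *target* covariates from $Q$.

A new unit in group $t$ has $(X,Y):=(X,Y(a))\sim Q\otimes F$. We write $E_Q$ for expectation under this law. A possibly randomized set $\hat C(X)\subset\mathcal Y$ gives the ITE set $\hat C(X)-Y(t)$, which has the same length and covers $Y(a)-Y(t)$ exactly when $Y\in\hat C(X)$.

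Let $\mathcal H^s(L)$ contain the functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of the highest of these orders are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

**Assumption 2** (Smooth ratio): $w=dQ/dP\in\mathcal H^s(L)$, with $s>0$ and $L\ge2$ known.

Let $\mathcal V$ contain all laws $\mathsf P=(P,w,F)$ satisfying Assumption 2. A rule is **valid** if $\mathbb P(Y\in\hat C(X))\ge1-\alpha$ for every $\mathsf P\in\mathcal V$, where $\alpha\in(0,1)$. The probability includes the data and any randomization.

Length is assessed on a smaller class. Fix $\beta\ge1$ and $A\ge\max\{4,\,2/\sqrt\alpha,\,2/(1-\sqrt\alpha)\}$, and write $|\cdot|$ for Lebesgue measure.

**Assumption 3:** $P$ has a density with values in $[1/A,A]$.

**Assumption 4:** $F$ has a density $f(y\mid x)\in\mathcal H^\beta(A)$, as a function on $[0,1]^{d+1}$.

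**Assumption 5:** Put $H(z\mid x)=\int f(y\mid x)1\{f(y\mid x)\le z\}dy$. There is $\lambda\ge2/A$ with $E_QH(\lambda\mid X)=\alpha$ such that, for all $x$ and all $z<z'$ in $[\lambda-1/A,\lambda+1/A]$,

$$(z'-z)/A\le|\{y:z\le f(y\mid x)\le z'\}|\le A(z'-z).$$

Assumption 5 is the analogue of Assumption 7 in [1] and allows multimodal densities. Let $\mathcal R\subset\mathcal V$ be the class satisfying Assumptions 2–5.

The shortest set with marginal coverage $1-\alpha$ is $C^*(x)=\{y:f(y\mid x)\ge\lambda\}$; see [14]. Define the excess length and its minimax value by

$$\mathcal E(\hat C,\mathsf P)=\mathbb E|\hat C(X)|-E_Q|C^*(X)|,\qquad \mathcal E_n^*=\inf_{\hat C\text{ valid}}\ \sup_{\mathsf P\in\mathcal R}\mathcal E(\hat C,\mathsf P).$$

Integrating $(1_{\hat C}-1_{C^*})(\lambda-f)$ gives

$$\lambda\,\mathcal E(\hat C,\mathsf P)=\mathbb E\int_{\hat C(X)\triangle C^*(X)}|f(y\mid X)-\lambda|\,dy+\big\{\mathbb P(Y\in\hat C(X))-(1-\alpha)\big\}.\tag{1}$$

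Throughout, $c$ and $C$ are positive constants depending only on $(d,s,L,\beta,A,\alpha)$. The symbol $\lesssim$ hides a factor $C(\log n)^C$.

### 2.2 Weighted Conformal Prediction

With a normalized estimate $\hat w$, weighted conformal prediction has coverage at least $1-\alpha-\frac12\mathbb E\|\hat w-w\|_{L_1(P)}$ [2]. The optimal order of this error over a Hölder ball is $n^{-s/(2s+d)}$ [15]. Restoring validity through this bound therefore requires lowering $\alpha$ by that order. By (1), the resulting overcoverage is paid for linearly in length.

Equation (1) also suggests a remedy. A centered fluctuation of the threshold enters only through the first term, which is quadratic. We should therefore estimate miscoverage with a nonnegative bias and minimize the *bias plus the variance*.

## 3 Methodology and Theory

Let $\gamma=s/d$ and

$$\rho=\begin{cases}2s/(d-s),&s\le d/4,\\ (d+4s)/(3d),&d/4\le s\le d/2,\\ 1,&s\ge d/2,\end{cases}\qquad \kappa=\min\Big\{\rho,\frac{2\beta}{2\beta+d+1}\Big\}.$$

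If $s>d/2$, we run the procedure with $s=d/2$ and a suitably enlarged $L$. This leaves $\kappa$ unchanged, so the construction may assume $\gamma\le1/2$.

### 3.1 Recursive Calibration of the HPD Score

Section 3.2 constructs, for any function $g(x,y)$ with $|g|\le2$, a statistic $Z(g)$ satisfying $\mathbb EZ(g)\ge E_Qg$ and $|Z(g)|\le B=C\log n$. Each call to $Z$ uses new observations. Let $J=\lceil\log_2n\rceil$, and let $c_0\le1/2$ be the constant in Lemma 5.

- **Step 1 (Fitting the Score):** Fit the conditional density $\hat f$ of Section 3.4, and define $\hat H$ from $\hat f$ as $H$ is defined from $f$. Use the HPD score with ties broken by $y$:
$$V(x,y)=\int\hat f(y'\mid x)\,1\{(\hat f(y'\mid x),y')\le_{\rm lex}(\hat f(y\mid x),y)\}\,dy'.$$
This score is uniform on $[0,1]$ under $\hat f(\cdot\mid x)$.

- **Step 2 (Forming Nested Sets):** Let $\hat\lambda$ be the smallest $z$ at which the average of $\hat H(z\mid X)$ over the first quarter of the target sample reaches $\alpha$. Put
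$$C_\theta(x)=\{y:V(x,y)\ge\hat H(\hat\lambda\mid x)-\theta\},\qquad \ell_\theta(x,y)=1\{y\notin C_\theta(x)\}.$$

- **Step 3 (Calibrating the Threshold):** Start from $\theta_0=0$ and $D_0=Z(\ell_0-\alpha)$. Stop at stage $j$ if $j=J$ or $|\theta_j+D_j|>c_0$. Otherwise set
$$\theta_{j+1}=\theta_j+D_j,\qquad D_{j+1}=Z(\ell_{\theta_{j+1}}-\ell_{\theta_j}+D_j).$$
Call the stopping stage $\tau$.

- **Step 4 (Constructing the Prediction Set):** Repeat Step 3 another $R=\lceil B/\alpha\rceil$ times, obtaining terminal values $D^{(1)},\dots,D^{(R)}$. Return $\hat C=C_{\theta_\tau}$ from the original run with probability $\prod_{i=1}^R(1-D^{(i)}_+/B)$. Otherwise return $\mathcal Y$.

The variable $D_j$ estimates the miscoverage that remains to be corrected. After the first stage only increments are estimated, so the noise shrinks with the step. Recursive estimation of increments is familiar from stochastic optimization [16].

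### 3.2 A Conservative Estimator of Target Expectations

**Cubes and blocks.** Level $j$ is the partition of $[0,1]^d$ into $k_j=2^{jd}$ congruent cubes. Let $j_0$ be the last level with $k_{j_0}\le n/\log^5n$, and set

$$m=k_{j_0},\qquad \epsilon=m^{-\kappa}.$$

Cubes of level $j_0$ are called *cells*. On any cube, $\Psi(x)$ denotes the vector of monomials of degree less than $\max(s,\beta)$, in coordinates that rescale the cube to $[0,1]^d$. Let $\Pi_j$ be the Lebesgue $L_2$ projection onto the corresponding piecewise polynomials at level $j$. These projections are uniformly bounded on $L_\infty$, and Taylor's theorem gives $\|w-\Pi_jw\|_\infty\le Ck_j^{-\gamma}$.

A *pooled observation* $(X,W)$ consists of a fair coin $W\in\{0,1\}$, with a source covariate if $W=1$ and a target covariate otherwise. Thus $\mathbb P(W=1\mid X)=\pi(X)$, where $\pi=1/(1+w)\in\mathcal H^s(C)$.

A *block* consists of $q=\lceil C_1\log n\rceil$ independent source or pooled observations conditioned to lie in a given cell. It is *good* if the least eigenvalue of $\Sigma=q^{-1}\sum_i\Psi(X_i)\Psi(X_i)^\top$ is at least $c_1$. On a good block, the weights $l_i(x)=q^{-1}\Psi(x)^\top\Sigma^{-1}\Psi(X_i)$ reproduce polynomials. Hence, for $s'\in\{s,\beta\}$, $u\in\mathcal H^{s'}(C)$ and $x$ in the cell,

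$$|l_i(x)|\le C/q,\qquad \Big|\sum_il_i(x)u(X_i)-u(x)\Big|\le Cm^{-s'/d}.\tag{2}$$

On $\mathcal R$, the least eigenvalue of $\mathbb E\Sigma$ has a positive uniform lower bound. Take $c_1$ to be half of that bound. For large $C_1$, Hoeffding's inequality shows that on $\mathcal R$ a block is good with probability at least $1-n^{-4-\beta}$.

**Weights.** Draw $q$ pooled blocks in every cell. If any of them is not good, set $Z(g)=2$. Otherwise let $\hat\pi_u(x)$ be $\sum_il_i(x)W_i$, computed from the $u$th block in the cell of $x$ and clipped to $[\eta,1+\eta]$, where $\eta=1/(2+2L)$. Define

$$\hat w=\Pi_{j_0}\Big[\sum_{v=1}^q\prod_{u=1}^v(1-\hat\pi_u)\Big].$$

**Residuals.** Draw $m$ source pairs $(X_i,Y_i)$ and $m$ target covariates $X_i'$. For each of these $2m$ covariates $x$, draw a separate source block in its cell. Set $\hat r(x)=\sum_ul_u(x)g(x,Y_u)$, summing over that block, if it is good, and $\hat r(x)=0$ otherwise. The residuals $G_i=g(X_i,Y_i)-\hat r(X_i)$ are bounded by a constant $C_2$.

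**Pairs.** Let $\mathcal J=\{j\ge j_0:k_j^{-\gamma}\ge\epsilon\}$, which may be empty. For $j\in\mathcal J$, form disjoint pairs of the $m$ source points within each level $j$ cube, in order of index. For each component $\psi$ of $\Psi$ at that level, put $R_i=G_i\psi(X_i)/C_2$ and

$$\omega_j=\frac{k_j^{1-2\gamma}}{m^2\epsilon},\qquad U_{j\psi}=\max\Big\{-1,\ 1-\prod_{\text{pairs }(i,i')}(1-\omega_jR_iR_{i'})\Big\}.\tag{3}$$

For a sufficiently large constant $C_3$, the estimator is

$$Z(g)=\frac1m\sum_i\hat r(X_i')+\frac1m\sum_i\hat w(X_i)G_i+C_3\Big\{\epsilon+\sum_{j\in\mathcal J}\sum_\psi(U_{j\psi}+\epsilon)\Big\}.\tag{4}$$

The first two terms form a doubly robust estimator with separately fitted, undersmoothed nuisances, as in [17]. Its bias comes from fine structure shared by $w$ and the residuals. The last term dominates that bias in expectation. Products of nearby residuals also occur in higher order influence functions [18], where they estimate the bias. Here they only bound it, so no estimate of the covariate density is needed.

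**Use of the sample.** Split each sample into four parts. They supply Steps 1–2, the unconditional draws, the source blocks and the pooled blocks, respectively. Blocks are filled with the next unused observations in the required cell. The requests do not depend on $g$, so all $(R+1)(J+1)$ possible calls can be allocated in advance. If a request cannot be met, or if $n$ is below a fixed constant, the procedure returns $\mathcal Y$.

The next lemma concerns $Z$ with an unlimited supply of observations. The proofs of the theorems account for shortages.

**Lemma 1.** *Let $|g|\le2$ and $v=\sup_x\int|g(x,y)|dy$.*

*(1) On $\mathcal V$, $|Z(g)|\le C\log n$ and $\mathbb EZ(g)\ge E_Qg$.*

*(2) On $\mathcal R$,*

$$\mathbb EZ(g)-E_Qg\le C\epsilon\log n,\qquad \mathbb E\{Z(g)-E_Qg\}^2\le C\epsilon(v+\epsilon)\log^2n.$$

### 3.3 Validity and Minimax Efficiency

**Theorem 1 (Validity and Efficiency).** *For every $n$ and every $\mathsf P\in\mathcal V$, the procedure satisfies*

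$$\mathbb P\big(Y(a)-Y(t)\in\hat C(X)-Y(t)\mid T=t\big)\ge1-\alpha.$$

*Moreover, $\sup_{\mathsf P\in\mathcal R}\mathcal E(\hat C,\mathsf P)\lesssim n^{-\kappa}$ for $n\ge2$.*

The values of $\beta$ and $A$ enter the procedure only as tuning parameters. Validity holds whether or not they are correct.

**Theorem 2 (Lower Bounds).** *Let $f_0(y)=2y$. For all sufficiently large $n$, every valid rule $\tilde C$ satisfies the following.*

*(1) If $s\le d/4$, then $\mathcal E(\tilde C,\mathsf P_0)\ge cn^{-2s/(d-s)}$ at the single law $\mathsf P_0$ with uniform $P$, $w\equiv1$ and $f=f_0$.*

*(2) If $d/4<s<d/2$, then $\mathcal E(\tilde C,\mathsf P)\ge n^{-(d+4s)/(3d)}e^{-C\sqrt{\log n}}$ for some $\mathsf P\in\mathcal R$ with $f=f_0$.*

*(3) For every $s$, $\mathcal E(\tilde C,\mathsf P)\ge cn^{-2\beta/(2\beta+d+1)}$ for some $\mathsf P\in\mathcal R$ with $w\equiv1$. This holds even if validity is required only when $w\equiv1$.*

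*Together with Theorem 1, these bounds give*

$$\mathcal E_n^*=n^{-\kappa+o(1)}.$$

In parts (1) and (2) the true outcome density is fixed, so the analyst may use it as the working model. The usual doubly robust remainder is then zero. The loss arises because coverage must also hold at nearby laws where that model is wrong. In part (1) the loss is paid even though treatment happens to be completely randomized.

The lower bounds also apply to ITE sets that use the factual outcomes and the other treatment groups in any way. One may take those variables to be independent noise with a fixed law, so that they act only as randomization.

The oracle in [1] is the conditional HPD set $C^{\rm HPD}(x)=\{y:f(y\mid x)\ge q_\alpha(x)\}$, where $H(q_\alpha(x)\mid x)=\alpha$. It agrees with $C^*$ when $q_\alpha$ is constant. The same calibration handles it in general.

**Corollary 1.** *Replace $\hat H(\hat\lambda\mid x)$ by $\alpha$ in Step 2. The procedure remains valid. If Assumptions 2–5 hold with $q_\alpha(x)$ in place of $\lambda$, then*

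$$\sup_x\mathbb E|\hat C(x)\triangle C^{\rm HPD}(x)|^2\lesssim n^{-\kappa},\qquad \sup_x\big|\mathbb P(Y\in\hat C(x)\mid X=x)-(1-\alpha)\big|\lesssim n^{-\kappa/2}.$$

### 3.4 Estimating the Conditional Density

Take $h\asymp(\log n/n)^{1/(2\beta+d+1)}$ with $1/h$ an integer, and partition the covariate and outcome spaces into cubes of side $h$. Let $K_h(y,y')$ be the kernel of the $L_2$ projection onto piecewise polynomials in $y$ of degree less than $\beta$.

In each covariate cube, form one source block of size $q'=\lfloor nh^d/(16A)\rfloor$ and compute

$$\tilde f(y\mid x)=\sum_il_i(x)K_h(y,Y_i).$$

Clip $\tilde f$ to $[0,A]$ and normalize in $y$ to obtain $\hat f$. Use the uniform density wherever the block is unavailable or not good, or the normalizing integral is below $1/2$.

## 4 Numerical Illustration

The table evaluates the exponents for $d=5$, the dimension of the simulations in [1]. Its entries are exact values and are not simulation results.

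| Smoothness $s$ | Correction of Section 2.2: $s/(2s+d)$ | Validity exponent $\rho$ | Minimax exponent $\kappa$ for $\beta=3$ |
|---|---|---|---|
| $1/2$ | $1/12$ | $2/9$ | $2/9$ |
| $1$ | $1/7$ | $1/2$ | $1/2$ |
| $2$ | $2/9$ | $13/15$ | $1/2$ |
| $5/2$ | $1/4$ | $1$ | $1/2$ |

For a Lipschitz ratio, the standard correction has order $n^{-1/7}$. Theorem 1 gives excess length $n^{-1/2}$ up to logarithms. By Theorem 2(3), knowing the ratio would not improve this exponent.

## 5 Conclusion

Finite-sample validity and minimax efficiency are compatible in observational studies with a smooth but unknown density ratio. The excess length is governed by the larger of two separate costs, one for learning the outcome density and one for guaranteeing coverage.

The exponent is sharp, but a logarithmic gap remains, together with a factor $e^{C\sqrt{\log n}}$ in the middle regime. The procedure needs $(s,L)$, and its heavy sample splitting makes it unsuitable for small samples. A practical version with the same guarantee is a natural next step.

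## Appendix: Proofs

In each part we establish the auxiliary lemmas before the theorem. Notation introduced inside a lemma or proof is local.

### A.1 Lemmas for the Upper Bound

**Lemma 2.** *For $j\in\mathcal J$, we have $\omega_j\le1$ and $\omega_j^2m^2/k_j\le\epsilon$. Also $\max\{m^{-1},m^{-2\beta/d},m^{-\gamma-\beta/d}\}\le\epsilon$.*

**Proof.** For $\gamma\le1/2$ we have $\rho=\min\{2\gamma/(1-\gamma),(1+4\gamma)/3\}$. Hence $\epsilon^{1-1/\gamma}\le m^2$ and $m^{-1-4\gamma}\le\epsilon^3$. Since $m\le k_j\le\epsilon^{-1/\gamma}$, we get $\omega_j\le\epsilon^{1-1/\gamma}/m^2\le1$.

Next, $\omega_j^2m^2/k_j=k_j^{1-4\gamma}/(m^2\epsilon^2)$. This is at most $\epsilon$, by the upper bound on $k_j$ if $\gamma\le1/4$ and by the lower bound otherwise.

Put $b=\beta/d$ and $e=\beta/(2\beta+d+1)<b/(2b+1)$. Then $\kappa\le2e\le\min(1,2b)$. If $\gamma\ge e$, then $\gamma+b\ge2e\ge\kappa$. If $\gamma<e$, then

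$$b>\frac{\gamma}{1-2\gamma}\ge\frac{\gamma(1+\gamma)}{1-\gamma},$$

so $\gamma+b\ge2\gamma/(1-\gamma)\ge\kappa$. $\square$

**Lemma 3.** *Let $(I_i,R_i)$, $i\le m$, be i.i.d., with labels $I_i\in\{1,\dots,k\}$, $k\ge m\ge2$ and $|R_i|\le1$. Pair equal labels in order of index, and define $U$ as in (3) with $0<\omega\le1$. Let $p_I$ be the probability of label $I$, and let $\mu_I=\mathbb E[R_1\mid I_1=I]$.*

*(1) For every such distribution,*

$$\mathbb EU\ge c\min\Big\{1,\ \frac{\omega m^2}{k}\Big(\sum_Ip_I|\mu_I|\Big)^2\Big\}.$$

*(2) If $p_I\le A/k$, $|\mu_I|\le\mu$ and $\mathbb E[R_1^2\mid I_1]\le v$, then*

$$\max\{\mathbb EU,\mathbb EU^2\}\le\frac{Am^2}{k}(\omega\mu^2+2\omega^2v^2).$$

**Proof.** Let $N_I$ be the label counts, let $S=\omega\sum_I\lfloor N_I/2\rfloor\mu_I^2$, and let $U^\circ$ be $U$ before truncation at $-1$. Write $\mathbb E'$ for expectation given the labels. Under $\mathbb E'$, the pair variables $\zeta=\omega R_iR_{i'}$ are independent, with means $\omega\mu_I^2\in[0,1]$. Thus

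$$\frac S{1+S}\le1-e^{-S}\le\mathbb E'U^\circ\le\min(S,1).\tag{5}$$

The Efron–Stein inequality [19, Theorem 3.1] gives $\operatorname{Var}S\le\sum_i\mathbb E(S-S^{(i)})^2$ whenever $S^{(i)}$ does not depend on observation $i$. Take $S^{(i)}$ to be $S$ with that observation deleted. Then $S-S^{(i)}=\omega\mu_{I_i}^21\{N_{I_i}\text{ even}\}$, so $\operatorname{Var}S\le2\mathbb ES$. By Cauchy–Schwarz,

$$\mathbb EU\ge\mathbb E\frac S{1+S}\ge\frac{(\mathbb ES)^2}{\mathbb E[S(1+S)]}\ge\frac{\mathbb ES}{3+\mathbb ES}\ge\frac14\min(\mathbb ES,1).$$

The case $\mathbb ES=0$ is immediate from (5). Next,

$$\mathbb E\lfloor N_I/2\rfloor\ge\tfrac13mp_I\{1-(1-p_I)^{m-1}\}\ge c\,\frac{m^2}k\,p_I\min(1,kp_I).$$

Since $\sum_I\max(p_I,1/k)\le2$, Cauchy–Schwarz also gives

$$\Big(\sum_Ip_I|\mu_I|\Big)^2\le2\sum_Ip_I\min(1,kp_I)\mu_I^2.$$

These three displays prove (1).

For (2), let $\nu=\sum_{\rm pairs}\mathbb E'\zeta^2$. Suppose first that $\nu\le1$. Each factor $1-\zeta$ has mean in $[0,1]$, so

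$$\operatorname{Var}'U^\circ\le\prod(1+\operatorname{Var}'\zeta)-1\le e^\nu-1\le2\nu.$$

We have $U^2\le(U^\circ)^2$. Because $\mathbb E'U^\circ\ge0$, we also have $U-U^\circ\le(U^\circ-\mathbb E'U^\circ)^2$. By (5), both $\mathbb E'U$ and $\mathbb E'U^2$ are at most $S+2\nu$. If $\nu>1$, the same bound follows from $|U|\le1$. Finally, the expected number of pairs is at most $m^2\sum_Ip_I^2\le Am^2/k$. $\square$

**Lemma 4.** *Let $\mathsf P\in\mathcal V$. Condition on the covariates of the pooled blocks, and suppose that all these blocks are good. Then $\|\hat w\|_\infty\le C$. The conditional mean $\bar w$ of $\hat w$ is a level $j_0$ piecewise polynomial, and $\|\bar w-w\|_\infty\le Cm^{-\gamma}$.*

**Proof.** The first claim follows from $|1-\hat\pi_u|\le1-\eta$.

Before clipping, $\hat\pi_u(x)$ has bias at most $Cm^{-\gamma}$ by (2). This is at most $\eta/2$ for large $n$. Since $\pi\in[2\eta,1]$, Hoeffding's inequality shows that clipping at $x$ has probability at most $1/n$ when $C_1$ is large. Hence the conditional means $\bar\pi_u$ satisfy $\|\bar\pi_u-\pi\|_\infty\le Cm^{-\gamma}$.

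The blocks are conditionally independent, and $w=\sum_{v\ge1}(1-\pi)^v$. The mean of the sum defining $\hat w$ therefore differs from $w$ by at most

$$Cm^{-\gamma}\sum_{v\ge1}v(1-\eta)^{v-1}+\sum_{v>q}(1-\eta)^v\le Cm^{-\gamma}.$$

Applying $\Pi_{j_0}$ completes the proof. $\square$

**Proof of Lemma 1.** Boundedness follows from Lemma 4, $|U_{j\psi}|\le1$ and $|\mathcal J|\le C\log n$.

Condition on the pooled covariates. If some pooled block is not good, then $Z=2\ge E_Qg$. Suppose that all are good. Let $r(x)=\int g(x,y)F(dy\mid x)$, let $\bar r(x)=\mathbb E\hat r(x)$, and put $b=r-\bar r$. The pairs $(X_i,G_i)$ are i.i.d. and independent of $\hat w$, with $\mathbb E[G_i\mid X_i]=b(X_i)$. The first two terms of (4) therefore have mean

$$E_Q\bar r+\int\bar wb\,dP=E_Qg-\int(w-\bar w)b\,dP.\tag{6}$$

If $\mathcal J$ is empty, then $m^{-\gamma}<\epsilon$ and the last integral is at most $C\epsilon$ in absolute value. Otherwise let $j_1=\max\mathcal J$ and write

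$$w-\bar w=(\Pi_{j_0}w-\bar w)+\sum_{j_0<j\le j_1}(\Pi_j-\Pi_{j-1})w+(w-\Pi_{j_1}w).$$

The last term is bounded by $C\epsilon$. On each level $j$ cube, the term of level $j$ is a combination of the components of $\Psi$ with coefficients bounded by $Ck_j^{-\gamma}$. Thus

$$\Big|\int(w-\bar w)b\,dP\Big|\le C\epsilon+C\sum_{j\in\mathcal J}\sum_\psi z_{j\psi},\qquad z_{j\psi}=\frac{k_j^{-\gamma}}{C_2}\sum_I\Big|\int_Ib\psi\,dP\Big|\le1,$$

where $I$ ranges over the level $j$ cubes.

Lemma 3(1) and the choice of $\omega_j$ give $\mathbb EU_{j\psi}\ge c\min(1,z_{j\psi}^2/\epsilon)$. Every $z\in[0,1]$ satisfies $z\le\epsilon+\min(1,z^2/\epsilon)$. For large $C_3$, the mean of the last term of (4) therefore dominates the bias in (6). This proves (1).

On $\mathcal R$, apply (2) to $f(y\mid\cdot)$ for each $y$ and integrate against $g(x,y)$. Allowing for source blocks that are not good, we obtain

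$$\|b\|_\infty\le Cm^{-\beta/d}v.$$

Since $f\le A$ and $\hat r(x)^2\le Cq^{-1}\sum_ug(x,Y_u)^2$, we also have $\mathbb E\hat r(x)^2\le Cv$ and $\mathbb E[G_i^2\mid X_i]\le Cv$. As $v\le2$, Lemmas 2 and 3(2) give

$$\max\{\mathbb EU_{j\psi},\mathbb EU_{j\psi}^2\}\le Cv^2\big(m^{-2\gamma-2\beta/d}/\epsilon+\epsilon\big)\le C\epsilon v.$$

The last integral in (6) is at most $Cm^{-\gamma-\beta/d}\le C\epsilon$ in absolute value. This gives the bias bound.

The first term of (4) minus $E_Qg$, and the second term of (4), each have second moment at most $C(v/m+\|b\|_\infty^2)\le C\epsilon v$. By Minkowski's inequality, the last term has second moment at most $C(\epsilon v+\epsilon^2)\log^2n$. Finally, the probability that some pooled block is not good is at most $n^{-2}\le\epsilon^2$. This proves (2). $\square$

From now on, write $M(\theta)=E_Q\ell_\theta$.

**Lemma 5.** *There is $c_0\in(0,1/2]$ with the following property. On $\mathcal R$, there is a function $\delta$ of the data in Steps 1–2 with $\mathbb E\delta^2\le C\epsilon$ such that, whenever $\delta,|\theta|,|\theta'|\le c_0$, for every $x$:*

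*(1) $C_\theta(x)\triangle C^*(x)\subset\{y:|f(y\mid x)-\lambda|\le C(\delta+|\theta|)\}$.*

*(2) $|C_\theta(x)\triangle C_{\theta'}(x)|\le A|\theta-\theta'|$ and $|M(\theta)-M(\theta')+\theta-\theta'|\le|\theta-\theta'|/4$.*

**Proof.** By the Chernoff and Hoeffding bounds, all blocks in Section 3.4 are available and good with probability at least $1-C/n$. Condition on their covariates. Polynomial reproduction, and boundedness of the projection in $y$ on $L_\infty$, show that $\tilde f$ has bias at most $Ch^\beta$.

On each product cube, the centered part of $\tilde f$ is a polynomial with boundedly many coefficients in rescaled coordinates. Each coefficient is a sum of independent centered terms bounded by $C/(q'h)$, with total variance at most $C/(q'h)$. Bernstein's inequality and a union bound give an expected squared supremum of at most $C\log n/(nh^{d+1})$. Clipping and normalization increase the error by at most a constant factor. Hence $\mathbb E\|\hat f-f\|_\infty^2\le Ch^{2\beta}\le C\epsilon$.

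Let $\bar H$ be the average of $H(\lambda\mid X)$ over the target points of Step 2, and put

$$\delta=\|\hat f-f\|_\infty+|\bar H-\alpha|+1/n.$$

Then $\mathbb E\delta^2\le C\epsilon$.

By Assumption 5, the difference quotients of $H(\cdot\mid x)$ on $[\lambda-1/A,\lambda+1/A]$ lie in $[A^{-2},A^2]$. In particular, $A^{-3}\le H(\lambda\mid x)\le1-A^{-3}$. For $|z-\lambda|\le1/(2A)$ and $\delta\le1/(2A)$,

$$|\hat H(z\mid x)-H(z\mid x)|\le\delta+A\,|\{y:|f(y\mid x)-z|\le\delta\}|\le C\delta.$$

For small $c_0$, it follows that $|\hat\lambda-\lambda|\le C\delta$ and $|\hat H(\hat\lambda\mid x)-H(\lambda\mid x)|\le C\delta$.

Put $u=C'(\delta+|\theta|)$, choosing $C'$ large and then $c_0$ small. If $f(y\mid x)>\lambda+u+\delta$, then

$$V(x,y)\ge\hat H(\lambda+u\mid x)\ge H(\lambda\mid x)+u/A^2-C\delta>\hat H(\hat\lambda\mid x)-\theta.$$

Likewise, $f(y\mid x)<\lambda-u-\delta$ implies $V(x,y)\le\hat H(\lambda-u\mid x)<\hat H(\hat\lambda\mid x)-\theta$. This proves (1).

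For small $c_0$, the score thresholds of $C_\theta$ and $C_{\theta'}$ lie in $(0,1)$. The band between these nested sets therefore has $\hat f$-mass exactly $|\theta-\theta'|$. By (1), $\hat f\ge1/A$ on the band, so its length is at most $A|\theta-\theta'|$. Its $f$-mass differs from $|\theta-\theta'|$ by at most $A\delta|\theta-\theta'|$. Taking $c_0\le1/(4A)$ proves (2). $\square$

### A.2 Proof of Theorem 1 and Corollary 1

**Validity.** If some cell has $P$-mass zero, its pooled blocks cannot be filled and the output is $\mathcal Y$. Otherwise, extend the last three parts of the data to infinite i.i.d. sequences. The observations falling in different cells form independent i.i.d. lists, so Lemma 1 applies to every call. The actual output is either the output of this ideal procedure or $\mathcal Y$. It therefore suffices to prove validity for the ideal procedure.

Condition on Steps 1–2. Let $g_j$ be the argument of $Z$ at stage $j$. For $1\le j\le\tau$ we have $|D_{j-1}|\le2c_0\le1$, so $|g_j|\le2$. Define $N_j=D_j-M(\theta_j)+\alpha$ and $N_{-1}=0$. Then

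$$N_j-N_{j-1}=Z(g_j)-E_Qg_j,\qquad 0\le j\le\tau.\tag{7}$$

By Lemma 1(1), these increments have nonnegative conditional means. Optional stopping gives

$$\mathbb EM(\theta_\tau)\le\alpha+z,\qquad z=\mathbb E(D_\tau)_+.$$

The repetitions in Step 4 are conditionally independent of each other and of the original run. The conditional miscoverage is therefore at most

$$(\alpha+z)(1-z/B)^R\le(\alpha+z)e^{-z/\alpha}\le\alpha.$$

**Efficiency.** Let $\mathsf P\in\mathcal R$. There are $O(\log^2n)$ calls, so $o(n)$ unconditional draws are needed. By Chernoff bounds, with probability at least $1-C/n$, every call requests $O(\log n)$ blocks in each cell and every cell has a supply of at least $c\log^5n$ observations of each kind. The total demand per cell is then $O(\log^4n)$. Shortages thus add at most $C/n$ to the expected length, and we may again study the ideal procedure.

Let $\mathcal G=\{\delta\le c_0\}$, so that $\mathbb P(\mathcal G^c)\le C\epsilon$. Put $d_j=D_j$ on $\mathcal G\cap\{j\le\tau\}$ and $d_j=0$ elsewhere. Lemma 5(1) and Assumption 5 give $|M(0)-\alpha|\le C\delta$ on $\mathcal G$. Lemma 1(2) then yields $\|d_0\|_2\lesssim\sqrt\epsilon$.

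For $j\ge1$, on $\mathcal G\cap\{j\le\tau\}$, Lemma 5(2) gives

$$|E_Qg_j|\le|D_{j-1}|/4,\qquad \sup_x\int|g_j(x,y)|dy\le(A+1)|D_{j-1}|.$$

By Lemma 1(2), the conditional $L_2$ norm of $D_j$ given the past is at most

$$\tfrac14|D_{j-1}|+C\log n\sqrt{\epsilon(|D_{j-1}|+\epsilon)}\le\tfrac12|D_{j-1}|+C\epsilon\log^2n.$$

Hence $\|d_j\|_2\le\frac12\|d_{j-1}\|_2+C\epsilon\log^2n$. Since $2^{-J}\le1/n$,

$$\Big\|\sum_{j\le J}|d_j|\Big\|_2\lesssim\sqrt\epsilon,\qquad\|d_J\|_2\lesssim\epsilon.$$

On $\mathcal G$ we have $|\theta_\tau|\le\sum_j|d_j|$, and $\tau<J$ forces $\sum_j|d_j|>c_0$. Using $|\theta_\tau|\le c_0$, $|D_\tau|\le B$ and Markov's inequality, we obtain

$$\mathbb E\theta_\tau^2\lesssim\epsilon,\qquad\mathbb P(\tau<J)\lesssim\epsilon,\qquad\mathbb E|D_\tau|\lesssim\epsilon.\tag{8}$$

Now apply (1) to $C_{\theta_\tau}$. By Lemma 5(1) and Assumption 5, the first term is at most $C\,\mathbb E(\delta+|\theta_\tau|)^2+C\,\mathbb P(\mathcal G^c)\lesssim\epsilon$. By (7), (8) and the bias bound in Lemma 1(2), the second term is

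$$\alpha-\mathbb EM(\theta_\tau)=\mathbb EN_\tau-\mathbb ED_\tau\lesssim\epsilon.$$

Step 4 returns $\mathcal Y$ with probability at most $R\,\mathbb E|D_\tau|/B\lesssim\epsilon$. Since $\epsilon\lesssim n^{-\kappa}$, Theorem 1 follows.

**The corollary.** The validity argument used no property of the family $C_\theta$. Lemma 5 holds by the same proof with $q_\alpha(x)$ in place of $\lambda$, $C^{\rm HPD}$ in place of $C^*$, and $\delta=\|\hat f-f\|_\infty+1/n$. Indeed, the initial score threshold now equals $H(q_\alpha(x)\mid x)$ exactly. Thus (8) holds, and outside an event of probability $\lesssim\epsilon$,

$$|\hat C(x)\triangle C^{\rm HPD}(x)|\le C(\delta+|\theta_\tau|)\quad\text{for all }x.$$

This proves the first bound. The second follows from $f\le A$ and Cauchy–Schwarz. $\square$

### A.3 Proof of Theorem 2

The argument uses a constrained risk inequality in the spirit of [20], mixtures over signed bumps as in [21], and moment matching as in [22]. Priors that randomize the covariate density have also appeared in recent work on variance estimation under rough random design, and we claim no priority for that device.

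Under Assumption 5, every measurable $S\subset\mathcal Y$ satisfies

$$\int_S|f(y\mid x)-\lambda|\,dy\ge|S|^2/(8A),\tag{9}$$

because the set where $|f-\lambda|\le|S|/(4A)$ has length at most $|S|/2$.

When $f=f_0$, we have $\lambda=2\sqrt\alpha$ and $C^*=S_0:=[\sqrt\alpha,1]$ for every $Q$. Put $\chi(y)=1\{y\notin S_0\}-\alpha$. Under $f_0$, it has mean zero and variance $\alpha(1-\alpha)$. Write $\mathsf H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$ for squared Hellinger distance. This quantity is subadditive over products and is at most the chi-square divergence.

**Lemma 6.** *Let $\mathbb P_0,\mathbb P_1$ be laws of $(\mathcal D,X,Y)$, where $\mathcal D$ is the data. Given $(\mathcal D,X)$, suppose that $Y$ has density $f_0$ under $\mathbb P_0$, and a density of the form $f_0\{1+z(\mathcal D,X)\chi\}$ under $\mathbb P_1$. If $\tilde C$ has coverage at least $1-\alpha$ under both laws, then*

$$\mathbb E_1\chi(Y)\le C\big(\mathbb E_0|\tilde C(X)|-|S_0|\big)+2\mathsf H^2(\mathbb P_0,\mathbb P_1).$$

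**Proof.** Let $\Gamma$ be the conditional expectation of $1\{Y\in\tilde C(X)\}-1\{Y\in S_0\}$ given $(\mathcal D,X,\chi(Y))$. Under both laws, the conditional density of $Y$ is $f_0$ restricted to $S_0$ or its complement and renormalized. So $\Gamma$ is the same function under both laws, and $|\Gamma|\le1$. Also

$$\mathbb E_0\Gamma^2\le C\,\mathbb E_0|\tilde C(X)\triangle S_0|^2.$$

Coverage gives $\mathbb E_0\Gamma\ge0$ and $\mathbb E_1\Gamma\ge\mathbb E_1\chi(Y)$. By (1) and (9),

$$\mathbb E_0\Gamma+\mathbb E_0\Gamma^2\le C\big(\mathbb E_0|\tilde C(X)|-|S_0|\big).$$

Finally, $p_1-p_0=2\sqrt{p_0}(\sqrt{p_1}-\sqrt{p_0})+(\sqrt{p_1}-\sqrt{p_0})^2$ implies

$$\mathbb E_1\Gamma-\mathbb E_0\Gamma\le2\mathsf H\sqrt{\mathbb E_0\Gamma^2}+\mathsf H^2\le\mathbb E_0\Gamma^2+2\mathsf H^2.\qquad\square$$

**A family of laws.** Fix a smooth nonzero function $\varphi$ supported inside $(0,1)^d$, with $|\varphi|\le1$, that changes sign under $x_1\mapsto1-x_1$. Partition $[0,1]^d$ into $k$ congruent cubes $I$, and let $\varphi_I$ be $\varphi$ rescaled to $I$.

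Give the cubes independent uniform signs $\sigma_I$ and, independently, i.i.d. variables $\xi_I\in[1,2]$ with average $\bar\xi$. Let $h=ck^{-\gamma}$ and $0<\eta\le1/2$, and let $u$ be a function with $|u|\le1$. On the cube $I$, set

$$\frac{dP}{dx}=\frac{\xi_I}{\bar\xi},\qquad w=1+h\sigma_I\varphi_I,\qquad f(y\mid x)=f_0(y)\{1+\eta\sigma_Iu(\xi_I)\varphi_I(x)\chi(y)\}.\tag{10}$$

Since $\int\varphi=0$, we have $\int w\,dP=1$. For small $c$, these laws belong to $\mathcal V$. With $f_0$ in place of $f$, they belong to $\mathcal R$.

Given the parameters, let the two sample sizes be independent Poisson variables with mean $2n\bar\xi$. Apply $\tilde C$ to the first $n$ points of each sample, and return $\mathcal Y$ if there are too few. Validity is preserved, and the expected length increases by at most $2e^{-cn}$. Given the parameters, the data in different cubes are independent. The total count in $I$ is Poisson with mean $\mu\xi_I$, where $\mu=4n/k$.

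Let $\mathbb P_1$ be the law of the data and test pair, mixed over the above prior reweighted by $\bar\xi/\mathbb E\xi$. The test point falls in $I$ with conditional probability $\xi_I/(k\bar\xi)$. Under $\mathbb P_1$ its cube is therefore uniform. Given that cube, all cubes are independent, the variable $\xi_I$ of the test cube is size biased, and the others keep their original law. Direct integration gives

$$\Delta:=\mathbb E_1\chi(Y)=\alpha(1-\alpha)\,\eta h\,\frac{\mathbb E[\xi u(\xi)]}{\mathbb E\xi}\int\varphi^2.\tag{11}$$

**Part (1).** Take $\xi\equiv1$, $u\equiv1$ and $\eta=1/2$, so that $\Delta\asymp h$. Let $\mathbb P_0$ be the Poisson experiment at $\mathsf P_0$.

The counts have the same law under $\mathbb P_0$ and $\mathbb P_1$. Consider a cube without the test point. If it holds at most one observation, averaging over $\sigma_I$ makes the likelihood ratio equal to one. Such a cube thus contributes at most $C\mu^2$ to $\mathsf H^2$. If the test point is alone in its cube, the likelihood ratio there is $1+h\eta\varphi_I^2\chi$. The test cube thus contributes at most $h^2+C\mu$. Hence

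$$\mathsf H^2\le C(n^2/k+h^2).$$

Choose $k$ to be the smallest $d$th power above $C'n^{2/(1-\gamma)}$. For large $C'$ and large $n$, we have $2\mathsf H^2\le\Delta/2$. Lemma 6 gives

$$\mathcal E(\tilde C,\mathsf P_0)\ge c\Delta-2e^{-cn}\ge cn^{-2\gamma/(1-\gamma)}.$$

**Part (2).** Let $M=\lceil\sqrt{\log n}\rceil$, and let $k$ be the smallest $d$th power above $4ne^{\sqrt{\log n}}$. Then $\mu^M\le1/n$. Take

$$\xi=1+i/M,\quad i\sim{\rm Binomial}(M,1/2),\qquad u(\xi)=(-1)^i\xi^{-2}e^{\mu(\xi-2)}.$$

An $M$th finite difference annihilates polynomials of degree below $M$. Therefore

$$\mathbb E[\xi^Ne^{-\mu\xi}u(\xi)]=0,\qquad2\le N\le M+1.\tag{12}$$

On the other hand,

$$\mathbb E\frac{(-1)^i}{\xi}=2^{-M}M\int_0^1z^{M-1}(1-z)^Mdz=2^{-M}\binom{2M}M^{-1}\ge8^{-M}.$$

In the expansion of $e^{\mu\xi}/\xi$ in powers of $\mu$, the terms of orders $1,\dots,M$ are annihilated. For $\mu\le1/16$, this gives

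$$\mathbb E[\xi u(\xi)]\ge e^{-2\mu}(8^{-M}-e^2\mu^{M+1})\ge c\,8^{-M}.$$

By (11), $\Delta\ge c\,8^{-M}\eta h$.

Let $\mathbb P_0$ be the same mixture as $\mathbb P_1$, with $f_0$ in place of $f$. Fix a cube, and let $N$ count its points, including the test point if present. Let $\mathcal A$ record their covariates and types (source, target or test). It has the same law under both mixtures.

The likelihood of $\mathcal A$, including any size bias, is proportional to $\xi^Ne^{-\mu\xi}\prod\{1+h\sigma\varphi_I(x)\}$, where the product runs over target and test points. Thus $\xi$ and $\sigma$ are independent given $\mathcal A$, and the posterior of $\xi$ depends only on $N$. Moreover,

$$|\mathbb E[\sigma\mid\mathcal A]|=\Big|\tanh\sum\operatorname{artanh}\{h\varphi_I(x)\}\Big|\le2Nh.$$

Given $\mathcal A$, the likelihood ratio of the outcomes is

$$\sum_S\eta^{|S|}\,\mathbb E[\sigma^{|S|}\mid\mathcal A]\ \mathbb E[u(\xi)^{|S|}\mid N]\prod_{l\in S}\varphi_I(x_l)\chi(y_l),$$

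where $S$ ranges over subsets of the points carrying an outcome and $|S|$ denotes cardinality. These products are orthogonal under $\mathbb P_0$. The conditional chi-square divergence is therefore at most

$$N\eta^2\,\mathbb E[\sigma\mid\mathcal A]^2\,\mathbb E[u(\xi)\mid N]^2+2^N\eta^41\{N\ge2\}.\tag{13}$$

Consider a cube without the test point. The first term of (13) vanishes for $N\le1$, since there is then either no outcome or no target point. It vanishes for $2\le N\le M+1$ by (12). As $\mathbb P(N=l)\le(2\mu)^l/l!$, the expectation of (13) is at most $C(\mu^{M+2}\eta^2h^2+\mu^2\eta^4)$.

For the test cube, the same probability bound applies to $N-1$, and the expectation of (13) is at most $C(\eta^2h^2+\mu\eta^4)$. Summing over cubes, and using $k\mu=4n$ and $\mu^M\le1/n$, gives

$$\mathsf H^2\le C(n\mu\eta^4+\eta^2h^2).$$

Choose $\eta^3=c'8^{-M}h/(n\mu)$ with $c'$ small. Then $\eta\to0$ and $8^M\eta h\to0$, so $2\mathsf H^2\le\Delta/2$ for large $n$. By Lemma 6, some law in the mixture $\mathbb P_0$ has excess length at least

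$$c\Delta-2e^{-cn}\ge c\,8^{-4M/3}h^{4/3}n^{-1/3}\ge n^{-(1+4\gamma)/3}e^{-C\sqrt{\log n}}.$$

**Part (3).** We use Assouad's argument with fixed sample sizes, uniform $P$ and $w\equiv1$. Let the cubes have side $h\asymp n^{-1/(2\beta+d+1)}$, and put $\vartheta=ch^\beta$. Fix a smooth function $\phi$ supported in $[-1,1]$, with integral zero and equal to one on $[-1/4,1/4]$. For $x\in I$, set

$$f_\sigma(y\mid x)=2y+\vartheta\sigma_I\varphi_I(x)\,\phi\{(y-\sqrt\alpha)/h\}.$$

Since $\beta\ge1$, for small $c$ and large $n$ these densities lie in $\mathcal H^\beta(A)$ and have slope in $[1,3]$ as functions of $y$. By the symmetry of $\varphi$, the threshold $\lambda$ does not depend on $\sigma$. It satisfies $|\lambda-2\sqrt\alpha|\le C\vartheta$. The laws therefore belong to $\mathcal R$. The boundary of the oracle set lies where $\phi=1$, so

$$C_\sigma^*(x)=\big[\{\lambda-\vartheta\sigma_I\varphi_I(x)\}/2,\ 1\big].$$

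Suppose that $\sigma$ and $\sigma'$ differ only at $I$. The Kullback–Leibler divergence between their data laws is at most $Cn\vartheta^2h^{d+1}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any realized rule, the triangle inequality gives

$$\int_I\big(|\tilde C(x)\triangle C_\sigma^*(x)|^2+|\tilde C(x)\triangle C_{\sigma'}^*(x)|^2\big)dx\ge\tfrac12\vartheta^2h^d\int\varphi^2.$$

Integrate against the minimum of the two data laws, average over the signs, and sum over the $h^{-d}$ cubes. For some $\sigma$,

$$\mathbb E_\sigma|\tilde C(X)\triangle C_\sigma^*(X)|^2\ge c\vartheta^2.$$

By (1), (9) and validity, the excess length at this law is at least $c\vartheta^2\ge cn^{-2\beta/(2\beta+d+1)}$.

Finally, $2\beta/(2\beta+d+1)<1$, so part (3) alone gives the exponent $\kappa$ when $s\ge d/2$. Parts (1)–(3) and Theorem 1 thus yield $\mathcal E_n^*=n^{-\kappa+o(1)}$ in all cases. $\square$
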